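# The Computational Price of Beating $1-1/\sqrt C$ in Online Fair Allocation of Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of $C$ identical reusable units serves i.i.d. requests. Known efficient algorithms earn a $1-\tilde O(C^{-1/2})$ fraction of the best online policy, while exact dynamic programming takes exponential time. We determine the trade-off between these extremes in the many-server regime, where a usage duration spans $O(C)$ arrivals, assuming durations are revealed at allocation. For every fixed $\delta\in(0,1/2]$, we attain the competitive ratio $1-C^{-1/2-\delta}$ in time $2^{\tilde O(C^{2\delta})}$ times a polynomial. This holds for the max-min fair objective with unknown distributions and bandit feedback, with an additive error that is polynomial in the instance size and decays as $\sqrt{\log T/T}$. Under the randomized Exponential Time Hypothesis, the exponent $2\delta$ is optimal among algorithms with such an error term, even for one utility and known distributions. Moreover, no polynomial-time algorithm of this kind attains the ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances use random durations and many actions.

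Additional Key Words and Phrases: Reusable resources, Fairness, Online learning, Hardness of approximation

## 1 Introduction

A controller of reusable resources must keep track of when each busy unit will return, so its state space is exponential in the capacity $C$. The usual remedy is to follow a linear program (LP) that enforces the capacity only in expectation. Liu and Hajiesmaili [13] carry out this approach in a general model with many request types, actions and utilities, a max-min objective, and bandit feedback. They obtain the competitive ratio $1-O(\sqrt{\log C/C})$ and leave matching lower bounds open.

Their benchmark $\mathrm{OPT}^*$ is itself an online policy. A controller that knows the distributions and has unlimited time can therefore match it. An LP-based analysis cannot tell how close an efficient controller can come, because $\mathrm{OPT}^*$ may itself be of order $C^{-1/2}$ below the LP. This raises two questions. Is the square-root loss necessary for efficient algorithms? How much computation does a smaller loss require?

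**Contributions.** We answer both questions for guarantees of the form

$$\mathrm{ALG}\ \ge\ \alpha\cdot \mathrm{OPT}^*-\mathrm{poly}(\text{size})\cdot T^{\beta-1},\qquad \beta<1. \tag{1}$$

Let $d$ be the maximum duration, counted in arrivals. Our bounds match in the regime $d=O(C)$, which arises when the arrival rate and the capacity grow together.

► *Algorithm design.* For any $d$ and any $\varepsilon\ge1/C$, we attain $\alpha=1-\varepsilon$ in time $2^{\tilde O(1+d/(\varepsilon C)^2)}$ times a polynomial (Theorems 1 and 4). For $d=O(C)$, the loss $C^{-1/2-\delta}$ thus takes time $2^{\tilde O(C^{2\delta})}$, and any polylogarithmic improvement on $C^{-1/2}$ takes quasi-polynomial time. The main tool is a coupling. It shows that any adaptive policy can fix its decision rules about $\ell$ slots in advance, with essentially no loss of reward, using only $\tilde O(\sqrt\ell)$ extra units.

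► *Matching lower bound.* Under the randomized Exponential Time Hypothesis (ETH), the loss $C^{-1/2-\delta}$ cannot be attained in time $2^{C^c}$ for any $c<2\delta$ (Theorem 3). Under the same hypothesis, the loss in [13] is within a factor $(\log C)^{3/2+o(1)}$ of the best possible in polynomial time. The hard instances have one pool, i.i.d. arrivals, one utility and $d=3C$. They use random durations and polynomially many actions. The source of hardness is risk pooling [5]: it is cheaper to concentrate random returns in a few time windows, and choosing the windows encodes Label Cover.

► *Extension to fairness and bandit feedback.* A standard learning scheme transfers our planner to the full model of [13], with $\beta=1/2$ up to a logarithm.

## 2 Related Works

Table 1. Guarantees against $\mathrm{OPT}^*$ for $d\le 3C$. Polynomial factors in the time are omitted.

| Method | Loss $1-\alpha$ | Time |
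|---|---|---|
| LP with discarding [13] | $O(\sqrt{\log C/C})$ | polynomial |
| Dynamic programming, known distributions | $0$ | $2^{O(C)}$ |
| Theorem 4 | $C^{-1/2-\delta}$ | $2^{\tilde O(C^{2\delta})}$ |
| Theorem 3 (randomized ETH) | $C^{-1/2-\delta}$ | not $2^{C^c}$ for any $c<2\delta$ |

### 2.1 Reusable Resource Allocation

Levi and Radovanović [12] obtain the loss $O(C^{-1/2})$ for Poisson arrivals. Feng, Niazadeh and Saberi [6] and Zhang and Cheung [22] obtain $O(\sqrt{\log C/C})$ in discrete time. Aminian, Niazadeh and Nuti [1] obtain $\sqrt{2/(\pi C)}+O(1/C)$ for Poisson arrivals through contention resolution. All of these analyses compare with an LP. Smaller losses are known under additional structure, such as overload [21] or conditions on the shape of the reward function [2]. We know of no earlier subexponential algorithm with loss $o(C^{-1/2})$ on all instances with $d=O(C)$.

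### 2.2 Complexity of Optimal Online Policies

Papadimitriou and Tsitsiklis [17] prove that controlling a queueing network is EXP-complete. Papadimitriou, Pollner, Saberi and Wajc [16] prove that the best online matching policy is PSPACE-hard to approximate, and Teng and Yang [20] study hardness beyond fixed arrival orders. These problems come with a network or graph in which to encode a computation. A single stationary pool offers only the time axis.

Our planner trims states as in knapsack approximation schemes [7]. Our coupling is related in purpose to Krylov's piecewise-constant controls [11]. The idea of keeping a discrepancy vector Gaussian appears in the vector-balancing walk of Liu, Sah and Sawhney [14].

## 3 System Model

### 3.1 Problem formulation

We use the model of [13]. In each slot a request arrives, with a type $j\in\mathcal J$ drawn independently from a fixed distribution. The controller rejects it or, if a unit is free, takes an action $k\in\mathcal K$. The action yields utilities $R_i\in[-1,1]$ for $i\in\mathcal I$ and a duration $D\in\{1,\dots,d\}$. These are drawn from a joint law that depends on $(j,k)$, and are revealed at once. A job started in slot $t$ occupies one unit during $[t,t+D)$ and *returns* it in slot $t+D$. We assume $2\le C\le d$.

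The value of a policy over $T$ slots is $\mathrm{ALG}=\min_i\mathbf E[\frac1T\sum_{t\le T}R_i(t)]$. The benchmark $\mathrm{OPT}^*$ is the best value of a non-anticipatory policy that knows the distributions. An instance lists all duration probabilities, so its size is at least $d$. The notation $\tilde O$ hides powers of $\log d$, and $\log$ is to base 2.

### 3.2 The scalar problem

For a single utility, called the *reward*, let $V(T)$ be the optimal expected total reward over $T$ slots, starting from the empty state.

**Lemma 1.** *$V$ is nondecreasing and subadditive. For rewards in $[-1,1]$, the limit $g=\lim V(T)/T$ satisfies $g\le V(T)/T\le g+d/T$.*

*Proof.* A policy may stop accepting at any time. From the empty state it may also imitate any time window of another policy, by simulating that policy's past. This proves the first claim, and hence $g=\inf V(T)/T$. Repeating the optimal $T$-slot policy with pauses of $d$ slots gives $V(T)\le(T+d)g$. ∎

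## 4 Algorithm

This section treats the scalar problem with known distributions and arbitrary real mean rewards. Fix $\varepsilon\in[1/(4C),1]$ and let $H=\lceil d/\varepsilon\rceil$.

### 4.1 Preliminaries

Delete all type–action pairs with negative mean reward. This does not change $V$, since such a job can be simulated instead of served.

A *rule* $x$ maps each type to an action or to rejection. Executing it in a slot produces a duration with some law $\mu_x$ on $\{0,\dots,d\}$, where $0$ means rejection. Its expected reward satisfies

$$0\le r(x)\le V(1)\le V(H).\tag{2}$$

A *schedule* is a sequence of durations $(D_t)$. Its *load* is $L(\tau)=\sum_t\mathbf 1\{t\le\tau<t+D_t\}$.

Let $m=\lceil c_0\log d\rceil$ for a large absolute constant $c_0$. For an integer $h\ge1$, put

$$\ell=mh,\qquad \rho=m^3\sqrt{2m\ell},\qquad X=\lceil7\rho m^2\rceil=\tilde O(\sqrt h).$$

Choose the largest $h\le d/m$ with $X\le\varepsilon C/2$. Then $d/h=\tilde O(1+d/(\varepsilon C)^2)$. If no such $h$ exists, then $d$ itself obeys this bound. In that case we use the exact dynamic program, which has at most $4^d$ states per slot.

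Let $S$ be a sum of $m$ independent uniform variables on $\{0,\dots,h-1\}$, so that $0\le S<\ell\le d$. The *smoothed load* is $\bar L(\tau)=\mathbf E\,L(\tau-S)$.

### 4.2 Algorithm design

The algorithm, Smooth–Simulate–Shuffle (SSS), first plans under a constraint on the smoothed load, which has few degrees of freedom. It then executes the plan's rules in a locally shuffled order, so that the actual load follows the smoothed one. Shuffling requires the rules to be known in advance, and the second procedure supplies them.

**Procedure ①: planning with the smoothed load.** The *outlook* of a schedule for the slots before $t$ is $(\bar L(\tau))_{\tau\ge t}$. We build layers of representative schedules, starting from the empty one.

To form the next layer, append every $D\in\{0,\dots,d\}$ to every representative. Keep a maximal subset whose outlooks are pairwise more than $1/H$ apart in the maximum norm. Redirect each other extension to a kept one within distance $1/H$.

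A rule $x$ is *allowed* at a representative in slot $t$ if appending any positive duration in the support of $\mu_x$ leaves the smoothed load at most $C+1$ on $[t,\infty)$. This condition can be checked type by type. Backward induction over $H$ slots gives the best allowed policy $\pi$, which selects each rule from the previous durations. Add $\ell$ rejecting slots at each end of $\pi$, and renumber its slots $1,\dots,H+2\ell$.

**Procedure ②: simulating ahead.** Let $v(t,D)$ be the 0/1 vector, indexed by dyadic intervals, that marks the maximal dyadic subintervals of $[t,t+D)$. It has $O(H)$ coordinates, and $\|v(t,D)\|^2\le m$. Each $L(\tau)$ is a sum of at most $m$ coordinates of $\sum_tv(t,D_t)$.

Split the slots of $\pi$ into blocks of length $\ell$. Given the simulated durations of earlier blocks, a *proposal* $\omega=(D_t)$ is a simulated run of $\pi$ through the next block. It fixes the block's rules $x_t$. If executing these rules produces the durations $D'_t$, the *discrepancy* is

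$$\xi=\frac1\rho\sum_{t\in\text{block}}\big(v(t,D'_t)-v(t,D_t)\big).$$

We keep three *reserves* $z_0,z_1,z_2$, initially independent standard Gaussian vectors. Block $e$ uses $z=z_{e\bmod3}$. Let $\varphi$ be the standard Gaussian density, and let $T_af(z)=f(z-a)$.

1. Draw a proposal $\omega$, and simulate independent copies $\xi_1,\dots,\xi_{m-1}$ of its discrepancy.
2. Compute
$$w=\frac1{\varphi(z)}\sum_{i=0}^{m-1}\big[(I-T_{\xi_1})\cdots(I-T_{\xi_i})\varphi\big](z),\tag{3}$$
and let $\bar w$ be $w$ clipped to $[0,2]$.
3. Keep $\omega$ with probability $\bar w/2$, and otherwise return to step 1. Keep the $m$-th proposal in any case.
4. Once the kept rules have been executed, add their actual discrepancy to $z$.

Formula (3) expands into at most $2^m=\mathrm{poly}(d)$ terms. Keeping real numbers to $\mathrm{poly}(d)$ bits changes all probabilities negligibly.

**Procedure ③: shuffling.** Draw independent copies $S_t$ of $S$ and sort the indices by $t+S_t$. Execute rule $x_t$ in the slot $\sigma(t)$ given by its rank. Since $|\sigma(t)-t|<\ell$, block $e$ is finished before any rule of block $e+3$ is needed. Each block is generated when it is first needed, so its reserve is up to date.

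Jobs take the lowest-numbered free unit among $C+X$ *nominal* units. A uniformly random subset of $C$ nominal units is real. A job placed on any other unit is rejected, and its duration $D'_t$ is simulated. If all nominal units are busy at the start of a slot, the algorithm *aborts* and rejects all further requests.

## 5 Main Theoretical Results and Analysis

### 5.1 Main results

**Theorem 1.** *Consider the scalar problem with known distributions. Let $1/(4C)\le\varepsilon\le1$ and $H=\lceil d/\varepsilon\rceil$. Then SSS never exceeds the capacity, leaves the system empty after $H+3d$ slots, and earns at least $(1-\varepsilon)V(H)$ in expectation. It runs in time $2^{\tilde O(1+d/(\varepsilon C)^2)}\mathrm{poly}(\text{size})$.*

**Theorem 2.** *Fix $\zeta>0$. Given a 3-CNF formula of sufficiently large size $n$ and an integer $C$ with $n^{1+\zeta}\le C\le2^n$, one can construct in time $\mathrm{poly}(C)$:*

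- *an instance with capacity $C$, $d=3C$, and one utility with values in $[0,1]$;*
- *rationals $g_0$ and $\gamma\ge(Cn^{1+\zeta}\log C)^{-1/2}$.*

*If the formula is satisfiable then $g\ge g_0+\gamma$, and otherwise $g\le g_0$.*

Say that an algorithm *attains ratio $\alpha$ in time $f(C)$* if it satisfies (1) for some fixed $\beta<1$ and uses at most $f(C)\,\mathrm{poly}(\text{size},t)$ steps in slot $t$. It may be randomized and may be given the distributions. Randomized ETH, together with sparsification [8], states that 3-SAT instances of size $n$ have no bounded-error algorithm running in time $2^{o(n)}$.

**Theorem 3.** *Fix $\delta\in(0,1/2]$, and consider instances with one utility and $d\le3C$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm attains ratio $1-C^{-1/2-\delta}$ in polynomial time.*

*(b) Under randomized ETH, no algorithm attains that ratio in time $2^{C^c}$ for a constant $c<2\delta$.*

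*(c) Under randomized ETH, no algorithm attains ratio $1-C^{-1/2}(\log C)^{-1-\delta}$ in polynomial time.*

*Proof.* Suppose $1-\alpha\le\gamma/2$ on the instance of Theorem 2. By (1) and Lemma 1, there is a horizon $T=\mathrm{poly}(C)$ at which $\mathrm{ALG}\ge g_0+\gamma/3$ in the satisfiable case, and $\mathrm{ALG}\le g_0+\gamma/6$ otherwise. Averaging $\mathrm{poly}(C)$ simulated runs then decides satisfiability in time $f(C)\,\mathrm{poly}(C)$.

For (a) and (b), take $C=\lceil n^{(1+2\zeta)/(2\delta)}\rceil$. Then $1-\alpha\le\gamma/2$ for large $n$, and $C^c=o(n)$ if $\zeta$ is small. For (c), take $C=2^{\lfloor n^{1-\zeta}\rfloor}$, with $\zeta$ so small that $(1-\zeta)(1+2\delta)>1+\zeta$. ∎

### 5.2 Proof of Theorem 1

We need one lemma for each procedure. Their proofs are in the Appendix. For the analysis, let procedure ② continue with simulated outcomes after an abort.

**Lemma 2.** *Each layer has $2^{\tilde O(d/h)}$ representatives. The policy $\pi$ has expected reward at least $V(H)$, and its schedule always satisfies $\bar L\le C+2$.*

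Let $L$ and $L'$ be the loads of $(D_t)$ and $(D'_t)$, both indexed in the unshuffled order.

**Lemma 3.** *There is an $\eta_1=\mathrm{poly}(d)(3/4)^m$ with the following properties. The law of the kept schedule $(D_t)$ is within total variation $\eta_1$ of its law under $\pi$. Moreover, $\max_\tau|L'(\tau)-L(\tau)|\le6\rho m^2$ with probability at least $1-\eta_1$.*

**Lemma 4.** *Fix a schedule $(D'_t)$ that is zero on its first and last $\ell$ slots and has smoothed load at most $C'$. Start job $t$ in slot $\sigma(t)$. With probability at least $1-\mathrm{poly}(d)e^{-m}$, the resulting load never exceeds $C'+5\sqrt{m\ell}$.*

The law of $(x_t,D_t,D'_t)_t$ does not depend on the execution order, so this sequence is independent of $(S_t)$. By the three lemmas, the nominal load stays below

$$C+2+6\rho m^2+5\sqrt{m\ell}+1\le C+X,$$

except with probability $\eta=\mathrm{poly}(d)(3/4)^m\ge\eta_1$. We choose $c_0$ so that $\eta\le\varepsilon/(4H)$.

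Whether the algorithm has aborted is determined before each arrival. By (2), aborting costs at most $\eta HV(H)$ in expectation, and so does the total variation error. The expected nominal reward is therefore at least $(1-\varepsilon/2)V(H)$.

The nominal process is independent of which units are real. Hence the real reward is, in expectation, a fraction $C/(C+X)\ge1-\varepsilon/2$ of the nominal reward. The last job starts by slot $H+2d$, and Lemma 2 bounds the running time. ∎

### 5.3 Proof of Theorem 2

The symbols $m,h,\ell$ are redefined in this subsection. Let $K$ be a large absolute constant, fixed at the end. In Lemmas 5–7 and their proofs, hidden constants do not depend on $K$, and $n$ is large in terms of $K$ and $\zeta$.

**Label Cover.** An instance is a bipartite graph with an alphabet $\Sigma$ and, for each edge, a nonempty set of satisfying label pairs. We use two known results.

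- For every constant $\eta>0$, 3-SAT reduces in polynomial time to Label Cover with $n^{1+o(1)}$ edges and a constant alphabet [15]. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most an $\eta$ fraction.
- For a prime power $q$ and $r\ge2$, let $P=(q^{r+1}-1)/(q-1)$. There is a set $A\subset\mathbb Z_P$ of size $(q^r-1)/(q-1)$ whose distinct translates meet in at most $|A|/q$ points [19]. It can be constructed in time $\mathrm{poly}(P)$.

Take $\eta=10^{-6}K^{-5}$, and a constant power of two $q\ge\max\{10K,2|\Sigma|\}$. Choose the least $r$ for which $|A|$ is at least $n$ and at least the number of edges. Take disjoint copies of the graph so that its number of edges $N$ satisfies $N\le|A|\le2N$. Then $n\le P\le n^{1+o(1)}$ and $2|\Sigma|N\le P\le2(q+1)N$.

Give each vertex $u$ and label $a$ a set $A_{u,a}\subset\mathbb Z_P$ of size $\deg u$, with these sets pairwise disjoint. For an edge $uv$ and a satisfying pair $(a,b)$, call $A$, $A_{u,a}$ and $A_{v,b}$ its three *parts*. Its *pattern* is the distribution that picks a uniform part and then a uniform element of that part.

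A set $Z\subset\mathbb Z_P$ *covers* an edge if, for some satisfying pair and some common shift, $Z$ contains at least half of each shifted part.

**Lemma 5.** *If the formula is unsatisfiable, a set of size at most $KN$ covers at most $N/4$ edges.*

**The allocation instance.** Put

$$m=\lceil9\log C\rceil,\quad h=\Big\lfloor\frac C{16mP}\Big\rfloor,\quad \ell=2mh,\quad B=P\ell,\quad p=\frac N{8P}.$$

Then $8B\le C$. Both $m$ and $h$ tend to infinity with $n$, while $p\le1/8$ is bounded below in terms of $K$. A *tick* is an interval $[i\ell,(i+1)\ell)$.

Let $U$ be the sum of a uniform variable on $\{0,\dots,mh-1\}$ and $m$ uniform variables on $\{0,\dots,h-1\}$, all independent. Then $0\le U<\ell$, and each value of $U$ has probability at most $2/\ell$.

Each edge is a request type of probability $p/N$. One more type, called *plain*, has probability $1-p$. There are two kinds of action.

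- *Fixed actions*, available to all types. Choose any duration $D\in[4B,3C]$. The reward is $D+h$.
- *Random actions*, available to edge types. Choose a satisfying pair and an offset $s\in\{0,\dots,B-1\}$. With $z$ drawn from the pattern, the duration is
$$D=1+\big((s+\ell z)\bmod B\big)+U\le2B.$$
The reward is $\mathbf ED+2h$.

Repeat actions to give all types the same number, and divide all rewards by $4C$. The instance has size $\mathrm{poly}(C)$.

**Cost.** Let $Q_t$ be the number of free units after the decision in slot $t$. Let $M_t$ indicate a rejection, and let $M'_t$ indicate an edge request that is not served by a random action. The accepted durations sum to $\sum_{t\le T}(C-Q_t)$, up to an error of at most $Cd$. Therefore

$$4Cg=C+h+ph-\kappa,\qquad \kappa=\lim_{T\to\infty}\ \min_{\text{policies}}\ \frac1T\sum_{t\le T}\mathbf E\,[Q_t+hM_t+hM'_t].\tag{4}$$

**Lemma 6.** *If the formula is satisfiable, then $\kappa\le c_1p\sqrt h$ for an absolute constant $c_1$.*

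**Lemma 7.** *If the formula is unsatisfiable, then $\kappa\ge c_2p\sqrt{Kh}$ for an absolute constant $c_2>0$.*

Choose $K$ with $c_2\sqrt K\ge3c_1$. By (4), the two cases are separated in $g$ by a computable gap of order $p\sqrt h/C=\Omega((CPm)^{-1/2})$. Since $P\le n^{1+o(1)}$, Theorem 2 follows. ∎

## 6 Extending to Fairness and Bandit Feedback

Now let the distributions and the horizon be unknown. The controller observes the arriving types, and outcomes only for the actions it takes.

**Theorem 4.** *For every $\varepsilon\in[1/C,1]$, there is a policy with*

$$\mathrm{ALG}\ \ge\ (1-\varepsilon)\,\mathrm{OPT}^*-\mathrm{poly}(d,|\mathcal J|,|\mathcal K|)\sqrt{\frac{\log(2|\mathcal I|T)}T}$$

*for all $T$. It uses time $2^{\tilde O(1+d/(\varepsilon C)^2)}\mathrm{poly}(d,|\mathcal I|,|\mathcal J|,|\mathcal K|,\log t)$ in slot $t$.*

The policy runs SSS in episodes, using optimistic rewards and multiplicative weights over the utilities. For $d=O(C)$ and $\varepsilon=C^{-1/2-\delta}$, its time is $2^{\tilde O(C^{2\delta})}$ times a polynomial. This matches Theorem 3(b).

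## 7 Conclusion

When durations span $O(C)$ arrivals, the time needed for the ratio $1-C^{-1/2-\delta}$ is exponential in $C^{2\delta\pm o(1)}$, assuming randomized ETH. The square-root loss of LP-based policies is thus close to the limit of polynomial time, even for one stationary pool.

We leave three cases open. The first is the trade-off when $d$ is much larger than $C$. The second is whether hardness at this scale persists for deterministic durations or for pure accept/reject decisions. The third is an algorithm for durations that are observed only on return.

## References

[1] M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[2] S. R. Balseiro, W. Ma, and W. Zhang. Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822, 2023.

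[3] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] G. D. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science*, 1979.

[6] Y. Feng, R. Niazadeh, and A. Saberi. Near-optimal Bayesian online assortment of reusable resources. In *EC*, 2022.

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[9] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.*, 1999.

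[12] R. Levi and A. Radovanović. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research*, 2010.

[13] Q. Liu and M. Hajiesmaili. Online fair allocation of reusable resources. *Proc. ACM Meas. Anal. Comput. Syst.*, 9(2), Article 29, 2025.

[14] Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *ITCS*, 2022.

[15] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[16] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[17] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[19] J. Singer. A theorem in finite projective geometry and some applications to number theory. *Trans. Amer. Math. Soc.*, 1938.

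[20] Y. Teng and Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.

[21] X. Xie, I. Gurvich, and S. Küçükyavuz. Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks. *Operations Research*.

[22] X. Zhang and W. C. Cheung. Online resource allocation for reusable resources. arXiv:2212.02855, 2022.

## A Proofs

We use the following bound twice. If $Y$ is uniform on $\{0,\dots,h-1\}$ and $0<|\omega|\le\pi$, then

$$|\mathbf Ee^{i\omega Y}|\le\frac1{h|\sin(\omega/2)|}\le\frac\pi{h|\omega|}.\tag{5}$$

### A.1 Proof of Lemma 2

Only jobs started in $[t-2d,t)$ affect the outlook at $t$. Their smoothed load is supported in $[t-2d,t+2d)$ and has total mass at most $2d^2$. Take its discrete Fourier transform modulo $4d$.

By (5), each coefficient at a frequency $|\omega|\ge2\pi/h$ has modulus at most $2d^22^{-m}\le1/(2H)$. There are $O(d/h)$ other coefficients, each of modulus at most $2d^2$. Divide the complex plane into squares of diameter $1/H$. If two schedules have these coefficients in the same squares, Fourier inversion puts their outlooks within $1/H$ of each other. So a layer has at most $d^{O(d/h)}$ representatives.

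Along any path, each redirection changes the outlook by at most $1/H$. The representative's outlook therefore stays within $1$ of the true one.

A feasible policy has $L\le C$, and hence $\bar L\le C$. It thus uses only allowed rules, which shows that $\pi$ earns at least $V(H)$.

Conversely, after each acceptance by $\pi$ in a slot $t$, the true smoothed load is at most $C+2$ on $[t,\infty)$. Applying this to the last acceptance at or before $\tau$ gives $\bar L(\tau)\le C+2$. ∎

### A.2 Proof of Lemma 3

Fix the simulated past, and let $\Pi$ be the law of a proposal. We first show that if the reserve $z$ is standard Gaussian, then the kept $\omega$ and the updated reserve $z+\xi$ have joint law within $O((3/4)^m)$ of $\Pi\otimes\varphi$.

**Size of the discrepancy.** For $\omega\sim\Pi$, the vector $\xi$ is a sum of at most $\ell$ martingale differences, each of norm at most $\sqrt{2m}/\rho$. The Hilbert-space Azuma inequality [18] gives $\mathbf P(\|\xi\|>y)\le2e^{-y^2m^6/2}$. Hence $\mathbf E\|\xi\|^m\le(2m^{-5/2})^m$.

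Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$ given $\omega$. Call them *small* if all have norm at most $m^{-2}$. This fails with probability at most $2me^{-m^2/2}\le8^{-m}$.

**Gaussian estimates.** The function $F=\partial_{a_1}\cdots\partial_{a_i}\varphi/\varphi$ is a polynomial of degree $i$. For $q\ge2$, the Wick formula and hypercontractivity [10] give

$$\|F\|_{L^q(\varphi)}\le(q-1)^{i/2}\sqrt{i!}\prod_j\|a_j\|.\tag{6}$$

We also have

$$\Big[\prod_{j\le i}(I-T_{a_j})\varphi\Big](z)=\int_{[0,1]^i}(F\varphi)\Big(z-\sum_j\theta_ja_j\Big)\,d\theta.\tag{7}$$

Define the operator $A_\omega=\mathbf E[T_\xi\mid\omega]$ and the function

$$f_\omega=\sum_{i<m}(I-A_\omega)^i\varphi=\varphi\cdot\mathbf E[w\mid\omega].$$

We establish three estimates.

**(i) $\mathbf E\|A_\omega f_\omega-\varphi\|_1=O(2^{-m})$.** The difference equals $-(I-A_\omega)^m\varphi$, which is the conditional mean of $-\prod_{j\le m}(I-T_{\xi_j})\varphi$. By (6) and (7), this function has $L^1$ norm at most $\sqrt{m!}\,m^{-2m}$ when the $\xi_j$ are small. Its norm is always at most $2^m$. These two bounds give (i).

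**(ii) $\|\mathbf Ef_\omega-\varphi\|_1\le2^{-m}$.** Write $\sum_{i<m}(1-a)^i=\sum_{i<m}b_ia^i$, where $\sum|b_i|\le2^m$. Then $\mathbf Ef_\omega-\varphi=\nu*\varphi$ for the finitely supported signed measure

$$\nu=\sum_{i<m}b_i\,\mathrm{Law}(\xi_1+\dots+\xi_i)-\delta_0.$$

Let $a_\omega(\theta)=\mathbf E[e^{\langle\theta,\xi\rangle}\mid\omega]$. Its reciprocal is

$$\frac1{a_\omega(\theta)}=\prod_t\frac{e^{\langle\theta,v(t,D_t)\rangle/\rho}}{\mathbf E_{D\sim\mu_{x_t}}e^{\langle\theta,v(t,D)\rangle/\rho}}.$$

Under $\Pi$, the duration $D_t$ has law $\mu_{x_t}$ given the past. The product is therefore Wald's martingale, and it has mean $1$. So the Laplace transform of $\nu$ is

$$\mathbf E\,\frac{1-(1-a_\omega)^m}{a_\omega}-1=-\mathbf E\,\frac{(1-a_\omega)^m}{a_\omega}=O(\|\theta\|^m)\qquad(\theta\to0).$$

Thus $\nu$ annihilates every polynomial of degree less than $m$. Expand $\varphi(z-y)$ in $y$ to degree $m-1$. By (6), the remainder has $L^1(dz)$ norm at most $\|y\|^m$. Hence

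$$\|\nu*\varphi\|_1\le2^mm^m\,\mathbf E\|\xi\|^m\le(4m^{-3/2})^m\le2^{-m}.$$

**(iii) $\mathbf E\int|w-\bar w|\varphi=O(2^{-m})$.** For $\|a\|\le1/m$, a change of variables and Cauchy–Schwarz give

$$\int\Big|\frac{(F\varphi)(z-a)}{\varphi(z)}\Big|^m\varphi(z)\,dz\le\|F\|_{L^{2m}(\varphi)}^m\,e^{m^2\|a\|^2}\le e\,\|F\|^m_{L^{2m}(\varphi)}.$$

Suppose the $\xi_j$ are small. By (6) and (7), term $i\ge1$ of (3) then has $L^m(\varphi)$ norm at most $2(\sqrt2/m)^i$. So $\|w-1\|_{L^m(\varphi)}\le1/2$. Since $|w-\bar w|\le|w-1|^m$, the integral is at most $2^{-m}$. If the $\xi_j$ are not small, the integral is still at most $2^m$. This proves (iii).

**One block.** Let $u(z)=\mathbf E\bar w$. By (ii) and (iii), $\int|u-1|\varphi=O(2^{-m})$. The probability that all $m$ proposals fail their test is at most $(3/4)^m+\mathbf P(u(z)<1/2)=O((3/4)^m)$.

With unlimited trials, $(\omega,z)$ would have the law $\Pi(d\omega)\,\mathbf E[\bar w\mid\omega]\,\varphi(z)\,dz/u(z)$. This is within $O(2^{-m})$ of the signed measure $\Pi(d\omega)f_\omega(z)\,dz$.

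Adding the actual discrepancy is a Markov kernel, so it does not increase distances. It maps that signed measure to $\Pi(d\omega)(A_\omega f_\omega)(z)\,dz$. Estimate (i) now proves the one-block claim.

**All blocks.** The actual outcomes of block $e$ are fresh draws, and they are not used before block $e+3$. We may therefore regard them as drawn immediately. By induction over the blocks, the kept schedule and the three reserves are jointly within $\mathrm{poly}(d)(3/4)^m$ of a run of $\pi$ together with three independent Gaussian vectors.

Finally, $\sum_t(v(t,D'_t)-v(t,D_t))$ equals $\rho$ times the sum of the final reserves minus the sum of the initial ones. Except with probability $\mathrm{poly}(d)(3/4)^m$, every coordinate of these six vectors is at most $m$ in absolute value. Each $L'(\tau)-L(\tau)$ is a sum of at most $m$ coordinates, which gives the bound $6\rho m^2$. ∎

### A.3 Proof of Lemma 4

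Put $a_t=t+S_t$. Let $L^{\circ}(\tau)$ be the load that would result if each job $t$ started at $a_t$. It is a sum of independent indicators with mean $\bar L'(\tau)\le C'$.

The load $L'$ rises by at most one per slot, so $L'\le\bar L'+\ell\le C'+\ell$. Only jobs whose original interval meets $(\tau-\ell,\tau]$ can contribute to $L^\circ(\tau)$. Their number $n_\tau$ is thus at most $C'+2\ell$.

If $n_\tau\le C'$, then $L^\circ(\tau)\le C'$. Otherwise, the number of these jobs that do not contribute has mean at least $n_\tau-C'\in(0,2\ell]$. The Chernoff lower-tail bound for that number gives

$$\mathbf P\big(L^\circ(\tau)>C'+2\sqrt{m\ell}\big)\le e^{-m}.$$

For $\ell\le y\le H+2\ell$, the count $\#\{t:a_t\le y\}$ has mean $y-\mathbf ES$ and at most $\ell$ nonconstant terms. By Hoeffding's inequality, all these counts are within $\sqrt{m\ell}$ of their means, except with probability $\mathrm{poly}(d)e^{-m}$. In that event there are integers $c$ and $b\le2\sqrt{m\ell}+1$ such that $c\le\sigma(t)-a_t\le c+b$ for every job.

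Consider the shuffled jobs in service at $\tau$. At most $b$ of them started after $\tau-b$. Each of the others is counted in $L^\circ(\tau-c-b)$. A union bound over $\tau$ completes the proof. ∎

### A.4 Proof of Lemma 5

Suppose $Z$ contains at least half of each of $5K$ translates of $A$. Since $q\ge10K$, inclusion–exclusion gives

$$|Z|\ge\frac{5K|A|}2-\frac{(5K)^2|A|}{2q}\ge\frac{5K|A|}4>KN.$$

So fewer than $5K$ shifts can witness a covered edge.

Fix one such shift. List a label $a$ at a vertex $u$ if $Z$ contains at least half of the shifted set $A_{u,a}$. These sets are disjoint and have size $\deg u$. Hence the list sizes at both endpoints, summed over all edges, total at most $2KN$.

At most $N/(40K)$ edges therefore have more than $80K^2$ listed labels. A random labeling from the lists satisfies every other edge covered with this shift with probability at least $(80K^2)^{-2}$. There are thus at most $\eta(80K^2)^2N\le N/(40K)$ such edges. Summing over the shifts gives at most $N/4$. ∎

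### A.5 Proof of Lemma 6

Fix a labeling that satisfies every edge. The *aimed action* for an edge request in slot $t$ uses this labeling and the offset $s\equiv-(t+1)\pmod B$. Its return slot is congruent to $\ell z+U$ modulo $B$.

In the *ideal process*, every edge request in every slot $t\in\mathbb Z$ receives its aimed action. Let $\nu_\tau$ be the expected number of ideal returns in slot $\tau$. Averaged over the edges, the patterns put mass at most $1/N$ on each residue, and they are supported on at most $4N$ residues. Hence

$$\nu_\tau\le pB\cdot\frac1N\cdot\frac2\ell=\frac14.$$

The time average of $\nu_\tau$ is $p$, and $\nu_\tau$ vanishes outside a fraction $32p$ of the ticks.

Let $\theta=h^{-1/2}$. Call slot $t$ *reserved* if

$$\Big\lfloor\sum_{\tau=1}^t\big(1-p\theta-(1+\theta)\nu_\tau\big)\Big\rfloor$$

increases at $t$. The summands lie in $[1/2,1]$, and reserved slots have density $1-p-2p\theta$.

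**The policy.** Initially, treat the units as holding fixed jobs that return in the first $C$ reserved slots. This has a cost independent of $T$. Reject only when no unit is free. Give an edge request its aimed action if at most $B$ units are free. In all other cases, take the fixed action that returns in the first unclaimed reserved slot.

We check that this fixed action exists. At most one fixed job returns per slot, and in such a slot some job starts. So the number of units without a fixed job can increase only when an aimed action is taken. At that moment it is at most $3B$, since at most $B$ units are free and at most $2B$ hold random jobs. Thus between $5B$ and $C$ fixed jobs are always in service, and they claim the next reserved slots. Each new fixed duration therefore lies in $[5B,2C]$.

**Idle units.** Let $R_t$ count the returns in slot $t$, so that $Q_t=(Q_{t-1}+R_t-1)^+$. Fix $t$. Let $\Lambda_s=\sum_{s<\tau\le t}\nu_\tau$, and let $\Xi_s$ be the number of ideal returns in $(s,t]$ minus $\Lambda_s$. The actual random returns form a subset of the ideal ones, so

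$$Q_t\le1+\sup_{s\le t}\big[\Xi_s-\theta\Lambda_s-p\theta(t-s)\big].\tag{8}$$

For $y\ge1$ we have $\mathbf E\max_{\Lambda_s\le y}\Xi_s^4=O(y^2)$. To see this, symmetrize the independent ideal jobs with random signs. Given the return slots, the signed count is a simple random walk. Its number of steps has second moment at most $y^2+y$, and Doob's inequality gives the claim.

Let $x\ge\sqrt h$, and split the range of $\Lambda_s$ at the points $2^ix/\theta$ for $i\ge0$. Using $(y-a)^+\le y^4/a^3$ on each piece gives

$$\mathbf E\sup_s(\Xi_s-\theta\Lambda_s-x)^+\le\sum_{i\ge0}O\Big(\frac{(2^ix/\theta)^2}{(2^ix)^3}\Big)=O(h/x).\tag{9}$$

Taking $x=\sqrt h$ shows that $\mathbf EQ_t=O(\sqrt h)$ for every $t$.

Now suppose $\nu$ vanishes on the tick of $t$ and on the preceding tick. This holds for all but a fraction $64p$ of the slots. Then $\Lambda_s>0$ forces $t-s\ge\ell$, and hence $p\theta(t-s)\ge2pm\sqrt h\ge\sqrt h/p$. By (8) and (9), $\mathbf EQ_t\le1+O(p\sqrt h)$. The time average of $\mathbf EQ_t$ is therefore $O(p\sqrt h)$.

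**Missed requests.** By Markov's inequality and $B\ge h$, more than $B$ units are free in an expected fraction $O(p\theta)$ of the slots. Let $u$ be the expected fraction of slots with a free unit. Fixed jobs start at the rate of the reserved slots, so

$$1-p-2p\theta\le(1-p)u+O(p\theta).$$

Hence $1-u=O(p\theta)$. The time averages of $\mathbf EM_t$ and $\mathbf EM'_t$ are then $O(p\theta)$, and (4) gives $\kappa=O(p\sqrt h)$. ∎

### A.6 Proof of Lemma 7

Take an optimal policy for a horizon $T\to\infty$. We omit slots within $10B$ of either end, whose contribution is bounded independently of $T$.

The controller sees durations at once, so it could try to cancel earlier noise with later jobs. We therefore measure the noise at frequencies where random actions have almost no mean effect.

**A test function.** We use a product of the kind introduced by Ingham [9]:

$$\Phi(x)=\cos(9x)\prod_{i\ge1}\frac{\sin(x/i^2)}{x/i^2}.$$

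Then $\Phi(x)=\mathbf E\cos(\Omega x)$, where $\Omega\in[7,11]$ is $9$ plus a sum of independent uniform variables on $[-i^{-2},i^{-2}]$. Also $|\Phi(x)|\le2^{-\lfloor\sqrt{|x|/2}\rfloor}$. The Fourier transform of $\Phi$ is thus smooth and compactly supported, so $\Phi$ is a Schwartz function.

For integers $t$, let $\psi(t)=\Phi(t/h)\mathbf 1\{|t|\le B\}$, and put $\Gamma=\sum_t\psi(t)^2$. For large $h$ and $m$,

$$\sum_t|\psi(t)|=O(h),\quad\sum_t|\psi(t+1)-\psi(t)|=O(1),\quad\Gamma=\Theta(h),\quad\sum_{|t|\le\ell}\psi(t)^2\ge0.9\,\Gamma.$$

By (5) and $P\ge\log C$, every integer $y$ satisfies

$$|\mathbf E\psi(y+U)|\le(\pi/7)^m+2^{-\lfloor\sqrt{mP}\rfloor}\le C^{-2}.\tag{10}$$

**Noise creates cost.** Let $R_t$ count the returns in slot $t$, and put $G_\tau=\sum_t\psi(t-\tau)(R_t-1)$. Since $R_t-1=Q_t-Q_{t-1}-M_t$, summation by parts gives

$$\sum_\tau|G_\tau|=O\Big(\sum_t(Q_t+hM_t)\Big).\tag{11}$$

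A job started in slot $t$ contributes $\psi(t+D-\tau)$ to $G_\tau$. The contributions of jobs started by slot $\tau-3B$ are known at that time. Fixed jobs started later contribute nothing, because they last at least $4B$ slots.

The remaining contributions come from random jobs started in $(\tau-3B,\tau+B]$. By (10), their conditional means sum to at most $1$ in absolute value. So $G_\tau$ is within $1$ of the final value of a martingale whose increments are bounded by $2$. Let $W_\tau$ be its predictable variation. This is the sum of the variances of these contributions, each conditioned on the action taken.

We use a weak-type inequality in the style of Burkholder [3]. Let $Y_0,\dots,Y_k$ be a martingale with increments bounded by $2$ and predictable variation $W$. For $\lambda\ge2$,

$$\mathbf E\min\{W,\lambda^2\}\le3\lambda\,\mathbf E|Y_k|.\tag{12}$$

To prove this, let $\sigma$ be the first time that $|Y|>\lambda$, or $k$ if there is none. If $\sigma\ge1$, then $|Y_\sigma|\le2\lambda$. The expected variation up to $\sigma$ is thus at most $\mathbf E[Y_\sigma^2;\sigma\ge1]\le2\lambda\mathbf E|Y_k|$. Doob's inequality gives $\mathbf P(\sigma<k)\le\mathbf E|Y_k|/\lambda$, and (12) follows.

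Set $\lambda^2=32\Gamma/K$. Call a slot $\tau$ *heavy* if $W_\tau>\lambda^2$, and *light* otherwise. By (11) and (12),

$$\frac1T\,\mathbf E\sum_{\tau\text{ light}}W_\tau=O\big(\lambda(\kappa+1)\big).\tag{13}$$

**Heavy slots cover few edges.** Divide time into blocks $J=[t_0,t_0+B)$. Each edge has $pB/N=\ell/8$ expected arrivals in a block. By Chebyshev's and Markov's inequalities, the following two events hold together with probability at least $1/2$.

- At most $16pB$ edge requests arrive in $(t_0-4B,t_0+4B)$.
- The absolute deviations of the edge counts in $J$ from their means sum to at most $pB/4$. (This sum has expectation at most $pB\sqrt{8/\ell}$.)

Fix a sample path on which both hold, and let $J^+=[t_0-B,t_0+3B)$. Each job contributes at most $\Gamma$ to $\sum_\tau W_\tau$. So $J^+$ contains at most $16pB\Gamma/\lambda^2$ heavy slots.

Call tick $i$ *hot* if $[(i-1)\ell,(i+3)\ell)\cap J^+$ contains at least $\ell/4$ heavy slots. Each slot is counted for four ticks, so the number of hot ticks is at most

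$$\frac{16}\ell\cdot\frac{16pB\Gamma}{\lambda^2}=KN.$$

Let $Z$ be the set of their residues modulo $P$. By Lemma 5, at least $pB/2$ requests in $J$ belong to edges that $Z$ does not cover.

**Uncovered requests put variance on light slots.** Suppose such a request arrives in slot $t$ and receives a random action with offset $s$. For each point $z$ of its pattern, put

$$y_z=t+1+\big((s+\ell z)\bmod B\big).$$

The tick of $y_z$ is congruent to $z+\lfloor(t+1+s)/\ell\rfloor$ modulo $P$. Since the edge is not covered, the points $z$ whose tick is not hot have pattern mass at least $1/6$.

For such a point, consider the terms $\mathbf E_U\psi(y_z+U-\tau)^2$ for $\tau\in[y_z-\ell,y_z+2\ell)$. They sum to at least $0.9\,\Gamma$. Each is at most $2\Gamma/\ell$, and fewer than $\ell/4$ of them belong to heavy slots. The light slots therefore receive at least $0.4\,\Gamma$.

The job is counted in $W_\tau$ for all these $\tau$. Average over the pattern, and subtract the squared means, which are negligible by (10). It follows that the job contributes at least $\Gamma/16$ to $\sum_{\tau\text{ light}}W_\tau$.

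**Conclusion.** An uncovered request that receives no random action has $M'_t=1$. Summing over the blocks gives

$$\frac1T\,\mathbf E\Big[\sum_{\tau\text{ light}}W_\tau+\frac\Gamma{16}\sum_tM'_t\Big]\ge\frac{p\Gamma}{64}-o(1).$$

The second term on the left is $O(\kappa)$. With (13), this yields $\kappa+1=\Omega(p\Gamma/\lambda)=\Omega(p\sqrt{Kh})$. The lemma follows because $p\sqrt h\to\infty$. ∎

### A.7 Proof of Theorem 4

Use Theorem 1 with accuracy $\varepsilon/4$, in episodes of length $H'=H+3d=\mathrm{poly}(d)$.

**The policy.** Before episode $n$, form the empirical model. Let $N_a$ be the number of samples of the pair $a=(j,k)$, and let $\Lambda_n=d+|\mathcal J|+\log(|\mathcal I||\mathcal J||\mathcal K|nH')$. For a large absolute constant $c$, put

$$\gamma_a=\min\{1,c\sqrt{\Lambda_n/N_a}\},\qquad\gamma_0=\min\{1,c\sqrt{\Lambda_n/n}\}.$$

Apply Hoeffding's inequality with a union bound over events and sample sizes. With probability at least $1-1/n$:

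- the type distribution is estimated within total variation $\gamma_0$;
- each duration law is estimated within total variation $\gamma_a$;
- each mean utility is estimated within $2\gamma_a$.

Let $w_n$ be the Hedge weights on $\mathcal I$, where the loss of $i$ in an episode is its realized total utility. Run SSS on the empirical model with the rewards $w_n\cdot\hat r_a+4H'\gamma_a$, where $\hat r_a$ is the vector of estimated mean utilities. SSS assigns only free units, so it remains feasible in the true system. Rounding the weights and radii to inverse-polynomial accuracy in $nH'|\mathcal I|$ has a negligible effect.

**One episode.** Assume that the estimates hold. For a policy that reacts only to types and durations, let $U$ be its expected $w_n$-weighted utility. Let $E$ be its expected sum of $\gamma_a$ over allocations. Hats denote the same quantities in the empirical model.

Couple the two models until their first disagreement. A disagreement has probability at most $H'\gamma_0+\min\{E,\hat E\}$, so

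$$|U-\hat U|\le4H'\big(H'\gamma_0+\min\{E,\hat E\}\big),\qquad\hat E\le2H'(H'\gamma_0+E).$$

Let $V_n$ be the true optimum for the weights $w_n$. Applying the first inequality to its optimal policy shows that the optimistic optimum is at least $V_n(H)-4H'^2\gamma_0$. Applying both inequalities to SSS then gives

$$U\ge(1-\varepsilon/4)V_n(H)-16H'^2(H'\gamma_0+E).\tag{14}$$

**Summation.** By Lemma 1, $T\cdot\mathrm{OPT}^*\le V_n(T)\le(T/H)V_n(H)+H$. Also $(1-\varepsilon/4)H/H'\ge1-\varepsilon$.

Sample counts lag by at most $H'$. The radii of all allocations therefore sum to $O\big(|\mathcal J||\mathcal K|H'+\sqrt{\Lambda_T|\mathcal J||\mathcal K|T}\big)$, and the radii $\gamma_0$ sum to $O(\sqrt{\Lambda_TT})$. Failed estimates and the last incomplete episode cost $O(H'\log 2T)$.

Finally, Hedge [4] ensures that the total of each utility is at least the total weighted utility minus $O\big(H'\sqrt{T\log2|\mathcal I|}\big)$. Summing (14) over the episodes and dividing by $T$ proves the theorem. ∎
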